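\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algpseudocode,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Lazy Variable Smoothing for Weakly Convex Distributionally Robust Optimization: Query and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lazy Variable Smoothing for Weakly Convex DRO}
\institute{}
\maketitle

\begin{abstract}
We study the cost of finding an $\epsilon$-critical point of a distributionally robust problem with $N$ scenarios, nonanticipativity constraints, and $\rho$-weakly convex, $G$-Lipschitz costs. Only queries to the scenario costs and their proximity operators are counted. First, we give a variable smoothing method that uses $\mathcal{O}(N\epsilon^{-3})$ queries for every ambiguity set, with no logarithmic factor. The queries fit in $\mathcal{O}(w\epsilon^{-3})$ parallel rounds, where $w$ is essentially the worst-case expectation of a truncated half-Gaussian variable. For the worst-scenario objective, $w$ is of order $\min\{\sqrt{1+\ln N},G/\epsilon\}$. Second, we prove that in high dimension both bounds are optimal, even among randomized methods, for every permutation-invariant ambiguity set. The lower bounds assume a small $\epsilon$ and an initial gap of at most $G^2/\rho$. The bound on queries needs $N\geq2$. The bound on rounds needs $N\geq(G/\epsilon)^3$ and allows up to $\exp(N^{1/7})$ queries per round. In this range, ambiguity leaves the order of the total work unchanged and multiplies the number of rounds by $w$.
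\end{abstract}

\section{Introduction}
The subject of this paper is the distributionally robust optimization (DRO) problem
\begin{equation}\label{prob}
\min_{\bx\in K}F(\bx):=\max_{p\in\PP}\sum_{i=1}^Np_if_i(x_i),\qquad K:=V\cap(Q_1\times\cdots\times Q_N).
\end{equation}
Here $\bx=(x_1,\ldots,x_N)$ lists the decisions in $N$ scenarios, the subspace $V\subset(\R^n)^N$ expresses nonanticipativity, each $Q_i$ is compact and convex, each cost $f_i$ is weakly convex, and the \emph{ambiguity set} $\PP$ is a nonempty closed convex set of probability vectors. For convex costs and a single distribution, \eqref{prob} is the setting of progressive hedging \cite{RW}. Splitting methods for convex costs and larger ambiguity sets appear in \cite{deO}. For weakly convex costs, L\'opez-Rivera, P\'erez-Aros and Vilches \cite{LPV} extend the variable smoothing of \cite{BW} to subspace constraints, obtain the rate $\mathcal{O}(\epsilon^{-3})$, and apply the method to a penalized form of \eqref{prob}.

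The method of \cite{LPV} needs the proximity operator of the whole supremum, which is computed there for two classes of costs. Its guarantee is stated in the Euclidean norm of the product space, whose scale changes with $N$, and it comes with no lower bound. This leads to our question. If only the proximity operators of the individual costs are available, how hard is \eqref{prob}, and how much of the difficulty is due to ambiguity?

The closest results of which we know concern a decision common to all scenarios. For convex costs, Lan and Zhang \cite{LZ} show that ambiguity then costs no extra communication rounds. Applied to \eqref{prob}, their bound involves a Euclidean radius that can be $\sqrt N$ times the radius of one scenario. Queries for a maximum of convex functions are counted in \cite{CJJS}. In the nonconvex case, the optimal order for near-stationarity is $\epsilon^{-4}$ with subgradients of a weakly convex function \cite{LP}, and $\epsilon^{-3}$ with gradients of a smooth nonconvex-concave function \cite{PZL,WGY}. Finite-sum minimax problems are treated in \cite{PTJ,Wu}. These works use a Euclidean geometry and do not determine the role of $\PP$ in \eqref{prob}.

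We show that the answer has two parts. Let $G$ be the Lipschitz constant, $\rho$ the weak convexity modulus and $\Delta$ the initial gap. For $\epsilon\leq\min\{G,\sqrt{\rho\Delta}\}$ and every $\PP$, one deterministic method finds an $\epsilon$-critical point (Definition~\ref{def_crit}) with
\begin{equation}\label{main}
\mathcal{O}\Big(N\,\frac{G\rho\Delta}{\epsilon^3}\Big)\ \text{queries},\qquad\text{grouped in}\qquad\mathcal{O}\Big(w\,\frac{G\rho\Delta}{\epsilon^3}\Big)\ \text{rounds}.
\end{equation}
The factor $w$ is an explicit function of $\PP$ and $G/\epsilon$. For the conditional value-at-risk at level $\alpha\geq1/N$, it is of order $\min\{\sqrt{1+\ln(1/\alpha)},G/\epsilon\}$. Both bounds are optimal up to absolute constants, in high dimension, when $\PP$ is permutation invariant and $10^{10}\epsilon^2\leq\rho\Delta\leq G^2$. For queries we assume $N\geq2$. For rounds we assume $N\geq(G/\epsilon)^3$ and at most $\exp(N^{1/7})$ queries per round. As in the communication model of \cite{LZ}, computations that involve only $K$, $\PP$ and past answers are not counted.

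In the method, every scenario has its own smoothing parameter and its own query frequency, and both adapt to the movement of its decision. Most scenarios move little and are queried rarely, which is why $w$ is absent from the first bound in \eqref{main}. We borrow the multiplicative metric update from \cite{ENV}, level-set projections from \cite{LNN}, and the dual view of acceleration from \cite{WA}. The reuse of outdated subproblem solutions goes back at least to \cite{CE}, and reweighted metrics for maximum norms are used in \cite{Sh}. The lower bounds use the splitting of a chain into odd and even links \cite{WS}, the chaining of nonconvex phases \cite{CDHS,LP}, and the radial modification of \cite{DG}. To these we add a family of random views of a tree, and a coupling of the phases that forces the factor $w$ to be paid in each of them.

Section~\ref{sec_pre} fixes the model. Sections~\ref{sec_alg} and~\ref{sec_tr} contain the method and its complexity. The lower bounds are proved in Sect.~\ref{sec_low}, and Sect.~\ref{sec_app} evaluates the bounds for common ambiguity sets. A combinatorial lemma is proved in the appendix.

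\section{Preliminaries}\label{sec_pre}
We write $\|\cdot\|$ for the Euclidean norm, $\|\bx\|_\infty:=\max_i\|x_i\|$, $[M]:=\{1,\ldots,M\}$ and $t_+:=\max\{t,0\}$. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. For $0<\mu<1/\rho$, the minimum value and the minimizer of $f+\frac1{2\mu}\|\cdot-x\|^2$ are denoted by $f_\mu(x)$ and $\prox_{\mu f}(x)$. The function
$$\sigma(y):=\max_{p\in\PP}\langle p,y\rangle$$
is sublinear and nondecreasing, and adding a constant to all entries of $y$ adds it to $\sigma(y)$. For functions $h_1,\ldots,h_N$ we put $h(\bx):=(h_i(x_i))_i$, so that $F=\sigma\circ f$. Our standing assumption, with $\rho,G,\Delta>0$, is the following.

\smallskip
\noindent\textbf{(A)} Each $f_i\colon\R^n\to\R$ is $\rho$-weakly convex, and its subgradients at points of $Q_i$ have norm at most $G$. A point $\bx^0\in K$ with $F(\bx^0)-\min_KF\leq\Delta$ is given.
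\smallskip

No global Lipschitz condition is imposed, so the concave quadratic costs of \cite{LPV} are covered. The \emph{slope} of $F$ at $\hat\bx\in K$ is
$$|\nabla F|(\hat\bx):=\limsup_{K\ni\bz\to\hat\bx}\frac{(F(\hat\bx)-F(\bz))_+}{\|\bz-\hat\bx\|_\infty},$$
and it is zero if $K$ is a singleton.

\begin{definition}\label{def_crit}
A point $\bx\in K$ is \emph{$\epsilon$-critical} if some $\hat\bx\in K$ satisfies $\|\bx-\hat\bx\|_\infty\leq\epsilon/\rho$ and $|\nabla F|(\hat\bx)\leq\epsilon$.
\end{definition}
This is the usual near-stationarity of weakly convex optimization \cite{DD}, in a norm for which $F$ is $G$-Lipschitz on $K$ whatever $N$ and $\PP$ are. The slope condition says that $\partial F(\hat\bx)+N_K(\hat\bx)$ contains a vector $(\xi_i)_i$ with $\sum_i\|\xi_i\|\leq\epsilon$. The criterion of \cite{BW,LPV} differs in its norms, and it does not require the auxiliary point to be feasible. Our lower bounds concern Definition~\ref{def_crit} only.

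A method knows $K$, $\PP$, $\bx^0$ and the constants. A \emph{query} is a pair $(i,\psi)$, where $\psi$ is proper, lower semicontinuous and strongly convex with modulus larger than $\rho$. The answer is the minimizer $z$ of $f_i+\psi$, together with the germ of $f_i$ at $z$. This includes proximal steps, progressive hedging subproblems over $Q_i$, and, when $\psi$ is the indicator of a point, values and subdifferentials. A \emph{round} is a set of queries chosen simultaneously. A method may be randomized, and it outputs a point of $K$. Our own method uses only proximal steps and function values, with at most $N$ queries per round.

Let $p^\downarrow$ be the nonincreasing rearrangement of $p$. For an integer $k\geq1$ and $R>0$, define
\begin{equation}\label{def_w}
\begin{gathered}
\zeta_{k,l}:=\sqrt{\min\{k,\,1+\ln(N/l)\}},\qquad w_k:=\max_{p\in\PP}\sum_{l=1}^Np_l^\downarrow\zeta_{k,l},\\
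\kappa(R):=\min\{k\geq1:k\geq Rw_k\}.
\end{gathered}
\end{equation}
Up to absolute constants, $\zeta_{k,l}$ is the upper $l/N$-quantile of $\min\{\sqrt k,1+|Z|\}$ for a standard Gaussian $Z$. The sequence $(w_k)$ is nondecreasing, $1\leq w_k\leq\sqrt k$, and $w_{b^2k}\leq bw_k$ for integers $b\geq1$. Consequently,
\begin{equation}\label{kappa}
\kappa(bR)\leq b^2\kappa(R)\qquad\text{and}\qquad R\leq\kappa(R)/w_{\kappa(R)}\leq R+1.
\end{equation}
The factor in \eqref{main} is $w:=w_{\kappa(G/\epsilon)}$.

\section{Algorithm Lazy Variable Smoothing}\label{sec_alg}
In this section, $h_1,\ldots,h_N\colon\R^n\to\R$ are convex and $C\subset(\R^n)^N$ is compact and convex, with $\|\cdot\|_\infty$-diameter at most $D$. For $\bv\in C$, the subgradients of $h_i$ at $v_i$ have norm at most $\Gamma$. Given a level $\beta$, Algorithm~\ref{alg1} either finds a point where $\sigma\circ h$ is not much larger than $\beta$, or certifies that $\sigma\circ h>\beta$ on $C$.

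Each scenario divides the rounds into its own \emph{batches} and is queried once per batch. Its current batch has length $b_i$ and ends at round $t_i$. The anchor $u_i$ is its mean decision in the previous batch, and $q_i$ records the movement of the anchors.

\begin{algorithm}[H]
\caption{Lazy variable smoothing}\label{alg1}
\begin{algorithmic}
\Require $\bv^0\in C$, level $\beta$, integer $k\geq1$, and $B,\Gamma,D>0$.
\State Set $u_i\gets v_i^0$, $q_i\gets0$, $\gamma_i\gets1$, $t_i\gets0$ for all $i$.
\For{$t=1,\ldots,k$}
\For{each $i$ with $t_i=t-1$, in parallel}
\State $b_i\gets\min\{k-t_i,\lceil B/(1+q_i)\rceil\}$, \ $t_i\gets t_i+b_i$, \ $\mu_i\gets D(B+\sqrt{1+q_i})/(\Gamma t_i)$
\State $y_i\gets(b_iu_i+\sum_{t'=1}^{t-1}v_i^{t'})/t_i$, \ $z_i\gets\prox_{\mu_ih_i}(y_i)$
\State $\ell_i\gets h_i(z_i)+\mu_i^{-1}\langle y_i-z_i,\,\cdot-z_i\rangle$
\EndFor
\State $C_t\gets\{\bv\in C:\sigma(\ell(\bv))\leq\beta\}$. If $C_t=\emptyset$, FAIL.
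\State $\bv^t\gets\operatorname{argmin}_{\bv\in C_t}\sum_i(\gamma_i/b_i)\|v_i-u_i\|^2$
\For{each $i$ with $t_i=t$}
\State $u_i^+\gets b_i^{-1}\sum_{t'=t-b_i+1}^{t}v_i^{t'}$, \ $\delta\gets\|u_i^+-u_i\|^2/D^2$
\State $u_i\gets u_i^+$, \ $q_i\gets q_i+\delta$, \ $\gamma_i\gets(1+\delta/2)\gamma_i$
\EndFor
\State If $\sum_i\gamma_i>2N$, FAIL.
\EndFor
\State \Return $\bar\bv:=k^{-1}\sum_{t=1}^k\bv^t$
\end{algorithmic}
\end{algorithm}

Below, $u_i^s,q_i^s,\gamma_i^s$ are the values after the $s$th batch of scenario $i$, and $\ell_i^t$ is the affine minorant of $h_i$ in use at round $t$. The anchors lie in the $i$th projection of $C$, so every increment $\delta$ lies in $[0,1]$.

\begin{lemma}\label{lem_fail}
If $\sigma(h(\bx))\leq\beta$ for some $\bx\in C$, then Algorithm~\ref{alg1} does not fail.
\end{lemma}
\begin{proof}
Since $\ell_i^t\leq h_i$, every $C_t$ contains $\bx$. Run all $k$ rounds with the test on the weights disabled. As $\bv^t$ is a weighted projection onto $C_t$, in each round
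$$\sum_i\frac{\gamma_i}{b_i}\big(\|v_i^t-u_i\|^2+\|v_i^t-x_i\|^2-\|u_i-x_i\|^2\big)\leq0.$$
We add these inequalities and apply Jensen's inequality within each batch. With $d_i^s:=\|u_i^s-x_i\|^2\in[0,D^2]$, this gives
$$\sum_i\sum_s\gamma_i^{s-1}\|u_i^s-u_i^{s-1}\|^2\leq\sum_i\sum_s\gamma_i^{s-1}(d_i^{s-1}-d_i^s).$$
Let $S$ be the sum of the final weights. By the update rule, the left-hand side equals $2D^2(S-N)$. The weights are nondecreasing, so summation by parts bounds the right-hand side by $D^2S$. Hence $S\leq2N$, and the test is passed in every round. \qed
\end{proof}

\begin{lemma}\label{lem_smooth}
If Algorithm~\ref{alg1} does not fail, then for each $i$, with the final value of $q_i$,
$$k\,h_i(\bar v_i)\leq\sum_{t=1}^k\ell_i^t(v_i^t)+\frac52\,\Gamma D\big(B+\sqrt{1+q_i}\big).$$
\end{lemma}
\begin{proof}
We drop the index $i$. Let batch $s$ have length $b_s$, last round $t_s$ and increment $\delta_s$, and let $t_0=0$. Put $X_s:=\sum_{t=1}^{t_s}v^t$ and $\lambda_s:=\frac D\Gamma(B+\sqrt{1+q^{s-1}})$. With $h^*$ the conjugate of $h$, define
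$$E_s(X):=\max_g\Big\{\langle g,X\rangle-t_sh^*(g)-\frac{\lambda_s}2\|g\|^2\Big\}=t_s\,h_{\lambda_s/t_s}(X/t_s),$$
and set $E_0(X_0):=0$. The gradient of $E_s$ is $\lambda_s^{-1}$-Lipschitz.

The query of batch $s$ is made at $\hat X/t_s$, where $\hat X:=X_{s-1}+b_su^{s-1}$, with parameter $\lambda_s/t_s$. It therefore yields $\ell=\langle g,\cdot\rangle-h^*(g)$, where $g=\nabla E_s(\hat X)$ attains the maximum in $E_s(\hat X)$. Since $(\lambda_s)$ is nondecreasing,
$$E_s(\hat X)\leq E_{s-1}(X_{s-1})+b_s\ell(u^{s-1}).$$
As $X_s-\hat X=b_s(u^s-u^{s-1})$, the descent lemma gives
\begin{equation}\label{rec}
E_s(X_s)\leq E_{s-1}(X_{s-1})+b_s\ell(u^s)+\frac{b_s^2D^2\delta_s}{2\lambda_s}.
\end{equation}
Here $b_s\ell(u^s)$ is the sum of $\ell^t(v^t)$ over the batch. From $b_s^2\leq2+2B^2/(1+q^{s-1})^2$ and $\delta_s=q^s-q^{s-1}\leq1$, we obtain
\begin{align*}
\frac{b_s^2D^2\delta_s}{2\lambda_s}&\leq\Gamma D\Big(\frac{\delta_s}{\sqrt{1+q^{s-1}}}+\frac{B\delta_s}{(1+q^{s-1})^2}\Big)\\
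&\leq2\Gamma D\Big(\sqrt{q^s}-\sqrt{q^{s-1}}+\frac B{1+q^{s-1}}-\frac B{1+q^s}\Big).
\end{align*}
These terms add up to at most $2\Gamma D(\sqrt q+B)$. For the last batch, choosing $g\in\partial h(\bar v)$ in the definition of $E_s$ gives
$$E_s(X_s)\geq kh(\bar v)-\tfrac12\lambda_s\Gamma^2\geq kh(\bar v)-\tfrac12\Gamma D\big(B+\sqrt{1+q}\big).$$
Summing \eqref{rec} completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm_inner}
With $B=w_k$, Algorithm~\ref{alg1} uses at most $k$ rounds and at most $4Nk/w_k$ queries. If it fails, then $\sigma\circ h>\beta$ on $C$. Otherwise, $\bar\bv\in C$ and
$$\sigma(h(\bar\bv))\leq\beta+7\,\Gamma D\,w_k/k.$$
\end{theorem}
\begin{proof}
The claim on failure is Lemma~\ref{lem_fail}. Since $1+\delta/2\geq(3/2)^\delta$ on $[0,1]$, we always have $q_i\leq\frac52\ln\gamma_i$. Also $q_i\leq k$. While $\sum_i\gamma_i\leq2N$, the $l$th largest weight is at most $2N/l$. Together with the concavity of the logarithm, this yields
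\begin{equation}\label{tails}
1+q_l^\downarrow\leq3\zeta_{k,l}^2\qquad\text{and}\qquad\frac1N\sum_iq_i\leq\frac52\ln2<2.
\end{equation}
If there is no failure, then Lemma~\ref{lem_smooth}, the inclusions $\bv^t\in C_t$ and \eqref{tails} give
$$k\,\sigma(h(\bar\bv))\leq k\beta+\tfrac52(1+\sqrt3)\,\Gamma Dw_k\leq k\beta+7\Gamma Dw_k.$$
To count queries, take the values $q_i$ at the start of the last executed round. They satisfy \eqref{tails}. Every batch of scenario $i$, except the last one it started, has length at least $w_k/(1+q_i)$. Thus scenario $i$ receives at most $1+k(1+q_i)/w_k$ queries, and the total is at most $N+3Nk/w_k\leq4Nk/w_k$. \qed
\end{proof}

\section{Variable smoothing with trust regions}\label{sec_tr}
To treat weakly convex costs, we convexify each scenario around the current point and confine it to a small ball.

\begin{algorithm}[H]
\caption{Lazy variable smoothing with trust regions}\label{alg2}
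\begin{algorithmic}
\Require $\bx^0\in K$ and $\epsilon\in\left]0,G\right]$.
\State Evaluate $F(\bx^0)$. Set $r\gets\epsilon/\rho$, $\eta\gets\epsilon r/8$, $k\gets\kappa(224G/\epsilon)$.
\For{$j=0,1,\ldots$}
\State $h_i\gets f_i+\frac\rho2\|\cdot-x_i^j\|^2$, \ $C\gets\{\bz\in K:\|\bz-\bx^j\|_\infty\leq r\}$, \ $\beta\gets F(\bx^0)-(j+2)\eta$
\State Run Algorithm~\ref{alg1} with $\bv^0=\bx^j$, $B=w_k$, $\Gamma=2G$, $D=2r$.
\State If it fails, \Return $\bx^j$. Otherwise, $\bx^{j+1}\gets\bar\bv$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each proximal step on $h_i$ is one admissible proximal step on $f_i$, because
$$\prox_{\mu h_i}(y)=\prox_{\mu'f_i}\Big(\frac{y+\mu\rho x_i^j}{1+\mu\rho}\Big),\qquad\mu':=\frac\mu{1+\mu\rho}<\frac1\rho.$$

\begin{theorem}\label{thm_upper}
Assume \textup{(A)} and let $0<\epsilon\leq G$. For every ambiguity set $\PP$, Algorithm~\ref{alg2} returns an $\epsilon$-critical point after at most
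$$N+900\,N\,\frac G\epsilon\Big(1+\frac{8\rho\Delta}{\epsilon^2}\Big)\ \text{queries}\quad\text{and}\quad1+\kappa\Big(\frac{224G}\epsilon\Big)\Big(1+\frac{8\rho\Delta}{\epsilon^2}\Big)\ \text{rounds}.$$
In particular, \eqref{main} holds when $\epsilon^2\leq\rho\Delta$.
\end{theorem}
\begin{proof}
On $C$, the subgradients of $h_i$ have norm at most $G+\rho r\leq2G$, and $F\leq\sigma\circ h\leq F+\epsilon r/2$. The choice of $k$ gives $7\Gamma Dw_k/k\leq\eta$. By Theorem~\ref{thm_inner}, every iterate satisfies $F(\bx^j)\leq F(\bx^0)-j\eta$. Hence Algorithm~\ref{alg1} is called at most $1+\Delta/\eta$ times. The counts follow from Theorem~\ref{thm_inner} and \eqref{kappa}.

Suppose that call $j$ fails. Then, for all $\bz\in C$,
$$F(\bz)>\beta-\tfrac12\epsilon r\geq F(\bx^j)-2\eta-\tfrac12\epsilon r=F(\bx^j)-\tfrac34\epsilon r.$$
Let $\hat\bx$ minimize $F+\epsilon\|\cdot-\bx^j\|_\infty$ over $C$. Comparison with $\bx^j$ shows that $\|\hat\bx-\bx^j\|_\infty<\frac34r$. So $C$ and $K$ coincide near $\hat\bx$, and minimality gives $|\nabla F|(\hat\bx)\leq\epsilon$. \qed
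\end{proof}

\section{Lower bounds for suprema of weakly convex functions}\label{sec_low}
We call $\PP$ \emph{permutation invariant} if it is closed under permutations of the coordinates. These sets correspond to the law-invariant coherent risk measures on $N$ equally likely scenarios.

\begin{theorem}\label{thm_lower}
There is an absolute constant $c_*>0$ with the following property. Let $N\geq2$, let $\PP$ be permutation invariant, and let $10^{10}\epsilon^2\leq\rho\Delta\leq G^2$. Consider a randomized method that returns an $\epsilon$-critical point with probability at least $1/2$ on every instance satisfying \textup{(A)}, in every dimension.
\begin{enumerate}
\item[(i)] Its worst-case number of queries is at least $c_*NG\rho\Delta\epsilon^{-3}$.
\item[(ii)] If $N\geq(G/\epsilon)^3$ and each round has at most $\exp(N^{1/7})$ queries, then its worst-case number of rounds is at least $c_*\kappa(G/\epsilon)\rho\Delta\epsilon^{-2}$.
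\end{enumerate}
\end{theorem}
The proof occupies the rest of this section. Fix integers $M\geq2$ and $T\geq1$ and a power of two $L\geq2$, and set $\theta:=10^{-3}L^{-3/2}$.

\subsection{A convex block}
Let $\Omega:=[M]^L$ and let $\mathcal T$ be the set of words over $[M]$ of length $0,\ldots,L$. We write $\omega_{<j}$ and $\omega_{\leq j}$ for prefixes. For distinct $\omega,c\in\Omega$, let $j(\omega,c)$ be the first position at which they differ. For $\pi\in\R_+^\Omega$, the \emph{wrong mass} with respect to $c$ is $\delta_c(\pi):=\sum_{\omega\neq c}\pi_\omega$.

Let $I$ be a set of scenarios, and let $\bar\sigma$ be the support function of an ambiguity set on $I$. A \emph{system of strength $w\geq1$} for $\bar\sigma$ consists of parities $\varsigma_i\in\{0,1\}$ and numbers $\alpha_{ij}(\omega)\geq0$, for $i\in I$, $j\in[L]$ and $\omega\in\Omega$, such that $\alpha_{ij}(\omega)=0$ unless $j\equiv\varsigma_i\pmod2$, $\sum_j\alpha_{ij}(\omega)^2\leq1$, and
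\begin{equation}\label{strength}
\bar\sigma\bigg(\Big(\sum_{\omega\neq c}\pi_\omega\,\alpha_{i,j(\omega,c)}(\omega)\Big)_{i\in I}\bigg)\geq\frac{w\,\delta_c(\pi)}{100\sqrt L}\quad\text{for all }c\in\Omega,\ \pi\in\R_+^\Omega.
\end{equation}

\begin{lemma}\label{lem_sys}
\textup{(a)} If $|I|=2$ and $\bar\sigma$ is the maximum, there is a system of strength $1$.

\noindent\textup{(b)} If $\PP$ is permutation invariant and $\sqrt N\geq100L\ln M$, there is a system of strength $w_L$ for $\sigma$.
\end{lemma}
For (a), give the two scenarios opposite parities and put $\alpha_{ij}(\omega)=L^{-1/2}$ for $j\equiv\varsigma_i$. The two entries in \eqref{strength} then add up to $L^{-1/2}\delta_c(\pi)$. Part (b) is proved in the appendix.

Given a system of strength $w$, put $a:=w/(100L)$. Define linear maps $A_i\colon\R^\Omega\to\R^{\mathcal T}$ on the unit vectors, and convex functions $\phi_i^c$ on $\R^{\mathcal T}$, by
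\begin{align*}
A_ie_\omega&:=\sum_{j\equiv\varsigma_i}\alpha_{ij}(\omega)\,(e_{\omega_{<j}}+e_{\omega_{\leq j}}),\\
\phi_i^c(y)&:=\frac1{\sqrt L}\sum_{j\equiv\varsigma_i}\big(y(c_{<j})-y(c_{\leq j})-\theta\big)_+.
\end{align*}
We call the $j$th summand of $\phi_i^c$ its \emph{link} $j$. Distinct $j$ of equal parity involve words of different lengths. Hence $\|A_ie_\omega\|^2\leq2$, the function $\phi_i^c$ is $1$-Lipschitz, and
\begin{equation}\label{links}
\phi_i^c(A_i\pi)=\frac1{\sqrt L}\sum_{j\equiv\varsigma_i}\Big(\sum_{\omega\neq c:\,j(\omega,c)=j}\pi_\omega\alpha_{ij}(\omega)-\theta\Big)_+.
\end{equation}
For $\pi\geq0$, we read off three properties from \eqref{links} and \eqref{strength}:
\begin{enumerate}
\item[(P1)] $\phi_i^c(A_i\pi)=0$ if $\delta_c(\pi)\leq\theta$.
\item[(P2)] $\phi_i^c(A_i\pi)$ does not depend on $\pi_c$. If the other entries of $\pi$ are multiplied by $\lambda\in[0,1]$, its new value is at most $\lambda$ times the old one.
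\item[(P3)] $\bar\sigma\big((\phi_i^c(A_i\pi))_i\big)\geq a\delta_c(\pi)-\theta\sqrt L\geq a(\delta_c(\pi)-1/10)$.
\end{enumerate}

\subsection{A weakly convex chain of blocks}
Assume that $9a\sqrt T\leq1$ and $M\geq1/\theta$. For each \emph{phase} $\tau\in[T]$, a point $x\in\R^n$ has components $\pi^\tau\in\R^{[M]\times\Omega}$, $m^\tau\in\R^M$ and $y_1^\tau,\ldots,y_M^\tau\in\R^{\mathcal T}$. Let $B_i$ be the linear map that completes $\pi=(\pi^\tau)_\tau$ by
$$m^\tau(b)=\sum_\omega\pi^\tau(b,\omega),\qquad y_b^\tau=A_i\pi^\tau(b,\cdot).$$
It maps each unit coordinate vector to a vector of norm at most $2$ in the same phase. Let $\Pi$ be the set of $\pi$ for which every $\pi^\tau$ is a probability vector, and put $Q_i:=B_i\Pi$. This polytope lies in the ball of radius $2\sqrt T$. Nonanticipativity requires all scenarios of $I$ to share the component $\pi$. The feasible points are thus $(B_i\pi)_{i\in I}$ with $\pi\in\Pi$, and we identify them with $\pi$.

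The costs depend on a hidden \emph{key}. It consists of a symbol $c_0^\tau\in[M]$ and a word $c^\tau\in\Omega$ for every phase. The key selects the coordinates
$$t_\tau:=m^\tau(c_0^\tau),\qquad s_\tau:=\pi^\tau(c_0^\tau,c^\tau),\qquad y^\tau:=y^\tau_{c_0^\tau},$$
and we set $s_0:=1$ and $t_{T+1}:=0$. Let $H(0)=0$ and $H'(u)=\min\{(u-\frac12)_+,2\}$. Define
\begin{align*}
U(x)&:=\sum_{\tau=1}^T(t_\tau-\theta)_+-\sum_{\tau=1}^{T+1}H(4s_{\tau-1}+t_\tau),\\
\tilde f_i(x)&:=\max_{\tau\in[T]}\phi_i^{c^\tau}(y^\tau)+aU(x),\qquad f_i(x):=\max\big\{\tilde f_i(x),\,4\|x\|-16\sqrt T\big\}.
\end{align*}
The function $U$ is $\sqrt{68T}$-Lipschitz, so $\tilde f_i$ is $2$-Lipschitz, and $|\tilde f_i(0)|\leq5a\leq1$. The terms with $H$ act on disjoint coordinates, and $H'$ is $1$-Lipschitz. Therefore:
\begin{equation}\label{reg}
\begin{gathered}
f_i\text{ is $4$-Lipschitz and $17a$-weakly convex,}\qquad f_i=\tilde f_i\text{ on }Q_i,\\
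f_i(x)=4\|x\|-16\sqrt T\quad\text{if }\|x\|>10\sqrt T.
\end{gathered}
\end{equation}
We start at the point where all $\pi^\tau$ are uniform. There $t_\tau=1/M\leq\theta$, so $f_i\leq0$. On $Q_i$ we have $f_i\geq-a(T+1)H(5)\geq-14aT$.

Let $\pi_*\in\Pi$ be the point with $s_\tau=1$ for all $\tau$. At $\pi_*$, all costs have a common value $f_*\in[-14aT,0]$, which does not depend on the key. The next lemma shows that every other feasible point is far from stationary.

\begin{lemma}\label{lem_desc}
At every $\pi\in\Pi\setminus\{\pi_*\}$ there is a feasible direction $d$ with $\max_i\|B_id\|\leq1$ along which every $f_i$ has nonpositive derivative and $\bar\sigma\circ f$ has derivative at most $-a/8$.
\end{lemma}
\begin{proof}
Put $\xi_\tau:=H'(4s_{\tau-1}+t_\tau)$, and let $\delta_\tau:=t_\tau-s_\tau\geq0$ be the wrong mass of $\pi^\tau(c_0^\tau,\cdot)$. Dots denote one-sided derivatives. Each direction below changes one phase and has $\|d\|_1\leq1/2$, so $\|B_id\|\leq1$. It shrinks the wrong entries of that phase proportionally, so by (P2) no $\phi_i^{c^\tau}$ increases. In the first two cases it thus suffices to show that $\dot U\leq-1/8$.

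\emph{Case 1: some $\tau\in[T]$ has $s_\tau<1$ and $\xi_{\tau+1}\geq1/2$.} Take $d^\tau=(\pi_*^\tau-\pi^\tau)/(4(1-s_\tau))$. Then $\dot s_\tau=1/4$ and $0\leq\dot t_\tau\leq1/4$, so
\begin{equation}\label{Udot}
\dot U\leq(1-\xi_\tau)\,\dot t_\tau-4\xi_{\tau+1}\,\dot s_\tau,
\end{equation}
which is at most $-1/4$.

\emph{Case 2: some $\tau\in[T]$ has $\delta_\tau>\theta$ and $\xi_\tau<1/2$.} Remove mass proportionally from the wrong entries at total rate $1/4$, and put it on an entry $(b,\omega)$ with $b\neq c_0^\tau$. Then $\dot s_\tau=0$ and $\dot t_\tau=-1/4$. Since $t_\tau>\theta$, we get $\dot U=-(1-\xi_\tau)/4\leq-1/8$.

\emph{Case 3: neither case applies.} Let $\tau$ be the first phase with $s_\tau<1$. Since Case~1 fails, $\xi_{\tau+1}<1/2$, that is, $4s_\tau+t_{\tau+1}<1$. Hence $s_\tau<1/4$ and, if $\tau<T$, also $s_{\tau+1}\leq t_{\tau+1}<1$. By induction, $\xi_{\tau'}<1/2$ for all $\tau'>\tau$. Since Case~2 fails, all later phases have wrong mass at most $\theta$. Earlier phases have none. By (P1), only phase $\tau$ contributes to the maximum in $\tilde f_i$.

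Take $d^\tau=(\pi_*^\tau-\pi^\tau)/4$. As $s_{\tau-1}=1$, we have $\xi_\tau=2$. Inequality \eqref{Udot} also holds for this direction and gives $\dot U\leq-(1-t_\tau)/4\leq0$. Thus no $f_i$ has positive derivative. By (P2) and (P3), the derivative of $\bar\sigma\circ f$ is at most
$$-\frac a4\Big(\delta_\tau-\frac1{10}\Big)-\frac a4(1-t_\tau)=-\frac a4\Big(\frac9{10}-s_\tau\Big)\leq-\frac a8.$$
This proves the lemma. \qed
\end{proof}

\subsection{The information in the answers}
Suppose that the scenarios contain disjoint \emph{groups} $I$, each carrying a copy of the construction with its own variable $\pi$ and its own key. The keys are independent and uniformly distributed. Costs outside the groups do not depend on the keys, and neither do $K$ and $\bx^0$. We list a key in the order $c_0^1,c_1^1,\ldots,c_L^1,c_0^2,\ldots,c_L^T$. It has $J:=T(L+1)$ positions.

\begin{lemma}\label{lem_info}
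Consider a method with a bounded number of rounds and at most $W$ queries per round, and let $M=10^{10}NWT^3L^5$. With probability at least $3/4$, the output has $s_T<\theta/2$ in every group that was queried in fewer than $J/2$ rounds.
\end{lemma}
\begin{proof}
We attach coordinates to each position of a key. To $c_0^\tau$ we attach $t_\tau$ and $y^\tau(\emptyset)$. To $c_j^\tau$, $j\geq1$, we attach $y^\tau(c^\tau_{\leq j})$, and also $s_\tau$ if $j=L$. These coordinates depend only on the symbols up to that position. When the earlier symbols are fixed, the $M$ values of the current symbol give disjoint sets of coordinates. Call $z\in\R^n$ \emph{$l$-blind} if all its coordinates attached to positions $l,\ldots,J$ are smaller than $\theta/2$ in absolute value. This is an open condition.

Next we index the terms of $\tilde f_i$. Link $j$ of phase $\tau$ gets the position of $c_j^\tau$. The terms $(t_\tau-\theta)_+$ and $H(4s_{\tau-1}+t_\tau)$ get the position of $c_0^\tau$, which is read as $J+1$ for $\tau=T+1$. A term of index $l$ depends only on the symbols at positions up to $l$. If $l\geq2$, it vanishes at every $(l-1)$-blind point.

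Any three consecutive positions contain two symbols $c_j^\tau$ with $j\geq1$ of opposite parities, because $L$ is even. So one of the three, say $l$, is the index of no term of $\tilde f_i$. Let $f_i^{[l]}$ be obtained from $f_i$ by replacing all terms of index larger than $l$ by zero. It depends only on the first $l-1$ symbols, it is $17a$-weakly convex, and it satisfies the last line of \eqref{reg}. It agrees with $f_i$ near every point that is $l$-blind or has norm larger than $10\sqrt T$. If a query $(i,\psi)$ to $f_i^{[l]}$ returns such a point, then that point is a local minimizer of the strongly convex function $f_i+\psi$. In this case $f_i$ and $f_i^{[l]}$ give the same answer.

Fix the random seed and run the method against the following simulated oracle. Each group has a counter $\chi$, initially $0$, which increases by $2$ after every round in which the group is queried. While $\chi+3\leq J$, a query to scenario $i$ is answered with $f_i^{[l]}$, for a position $l\in\{\chi+1,\chi+2,\chi+3\}$ as above. Afterwards it is answered with $f_i$. If the transcript becomes inconsistent with all keys, the method is stopped at $\bx^0$.

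The simulation reads only the first $\chi$ symbols of each key, so the unread symbols remain independent and uniform. A point of norm at most $10\sqrt T$ has at most $400T/\theta^2$ coordinates of absolute value at least $\theta/2$. Hence, if such a point is fixed before symbol $l$ is drawn, it fails to be $l$-blind with probability at most $400TJ/(\theta^2M)$.

We apply this to every answer produced by some $f_i^{[l]}$. We also apply it, with $l=J$, to one output component of every group with final counter $\chi<J$. There are at most $N(WJ/2+1)\leq NWJ$ such points. As $J\leq2TL$, the total failure probability is at most
$$\frac{400\,NWTJ^2}{\theta^2M}\leq\frac{1.6\cdot10^9\,NWT^3L^5}M<\frac14.$$
Outside this event, the simulated and true runs coincide, and the selected output components are $J$-blind. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}
\emph{Parameters.} Put $R:=G/\epsilon\geq10^5$. For (i), let $w(L):=1$ and $W:=1$, so that each query counts as a round. For (ii), let $w(L):=w_L$ and $W:=\lfloor\exp(N^{1/7})\rfloor$. Let $L$ be the largest power of two with $a:=w(L)/(100L)>160/R$. Then $L\geq2$, and maximality gives
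\begin{equation}\label{parL}
a\leq320/R\qquad\text{and}\qquad2L\geq R\,w(2L)/16000.
\end{equation}
Set $T:=\lfloor\rho\Delta/(81G^2a^2)\rfloor$ and take $M$ as in Lemma~\ref{lem_info}. The hypotheses on $\rho\Delta$ imply
$$9a\sqrt T\leq1\qquad\text{and}\qquad10^{-7}\rho\Delta/\epsilon^2\leq T\leq R^2.$$
We show that, if the method has too small a budget, then with probability at least $3/4$
\begin{equation}\label{goal}
|\nabla F|\geq a/40\ \text{ at every point of $K$ within distance $1/2$ of the output.}
\end{equation}

\emph{Rounds.} In (ii), all scenarios form one group, so the instance has two stages. We have $R\leq N^{1/3}$ and $w_L\leq\sqrt{1+\ln N}\leq5N^{1/42}$, whence $L\leq Rw_L/16000\leq N^{5/14}/3200$. Also $10^{10}\leq R^2$, so $M\leq WN^6$ and $\ln M\leq17N^{1/7}$. Thus $100L\ln M\leq\sqrt N$, and Lemma~\ref{lem_sys}(b) provides the system. If the method uses fewer than $J/2$ rounds, then with probability at least $3/4$ its output has $s_T<\theta/2$, by Lemma~\ref{lem_info}. The output is then farther than $1/2$ from $\pi_*$, and Lemma~\ref{lem_desc} gives \eqref{goal}.

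\emph{Queries.} In (i), form $\lfloor N/2\rfloor\geq N/3$ groups of two scenarios, using Lemma~\ref{lem_sys}(a). A leftover scenario gets $Q_i=\{0\}$ and the constant cost $f_*$. Suppose that the method makes at most $NJ/12$ queries. Then at least half of the groups receive fewer than $J/2$ of them. Let $\hat\bx\in K$ be within distance $1/2$ of the output. On the event of Lemma~\ref{lem_info}, at least half of the groups are \emph{unfinished} at $\hat\bx$, meaning that $\pi\neq\pi_*$.

Call a scenario a \emph{leader} if its group is unfinished and its cost at $\hat\bx$ is maximal in the group. By Lemma~\ref{lem_desc}, $\pi_*$ is the only minimizer of the group maximum, so leaders have cost larger than $f_*$. Move all unfinished groups at once in the directions of that lemma. The joint direction has $\|\cdot\|_\infty$-norm at most $1$. No cost has positive derivative, and the cost of each leader has derivative at most $-a/8$.

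Let $p$ be any maximizer in the definition of $F(\hat\bx)$. By permutation invariance, $p_i\geq p_{i'}$ whenever $f_i(\hat x_i)>f_{i'}(\hat x_{i'})$. We can assign each non-leader to a leader of strictly larger cost so that no leader receives more than four: its partner, and at most three scenarios from outside the unfinished groups. So the leaders have total $p$-mass at least $1/5$. The directional derivative of $F$ is the maximum, over these $p$, of the $p$-weighted derivatives of the costs. It is therefore at most $-a/40$, which proves \eqref{goal}.

\emph{Scaling.} Put $r:=17Ga/(4\rho)$. Replace $K$, $\bx^0$ and $f_i$ by $rK$, $r\bx^0$ and $\frac{Gr}4f_i(\cdot/r)$. Queries correspond under this change of scale. By \eqref{reg}, the new costs are $G$-Lipschitz and $\rho$-weakly convex. The initial gap is at most
$$\frac{Gr}4\cdot14aT\leq\frac{15G^2a^2T}\rho\leq\Delta,$$
so (A) holds. The slope in \eqref{goal} becomes $Ga/160>\epsilon$, and the distance becomes $r/2>\epsilon/\rho$. Hence, for some choice of the keys, the output is $\epsilon$-critical with probability at most $1/4$, contrary to the hypothesis.

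The method therefore needs more than $NJ/12$ queries in (i), and at least $J/2$ rounds in (ii). Finally, $J\geq10^{-7}L\rho\Delta/\epsilon^2$. By \eqref{parL}, $L\geq R/32000$ in (i). By \eqref{parL} and \eqref{kappa}, $2L\geq\kappa(R/16000)\geq\kappa(R)/16000^2$ in (ii). \qed

\section{Applications}\label{sec_app}
\subsection{Conditional value-at-risk, entropy balls and robust optimization}
\begin{corollary}\label{cor}
Let $0\leq\Lambda\leq\ln N$, and let $\PP$ be permutation invariant. Suppose that $\PP$ contains every probability vector with $\max_ip_i\leq e^\Lambda/N$, and that $\sum_ip_i\ln(Np_i)\leq\Lambda$ for all $p\in\PP$. Under the hypotheses of Theorem~\ref{thm_lower}(ii), the optimal numbers of queries and rounds are, respectively,
$$\Theta\Big(N\,\frac{G\rho\Delta}{\epsilon^3}\Big)\qquad\text{and}\qquad\Theta\Big(\min\Big\{\sqrt{1+\Lambda},\frac G\epsilon\Big\}\frac{G\rho\Delta}{\epsilon^3}\Big).$$
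Algorithm~\ref{alg2} attains both.
\end{corollary}
\begin{proof}
The uniform distribution on $\lceil Ne^{-\Lambda}\rceil\leq2Ne^{-\Lambda}$ scenarios belongs to $\PP$, so $w_k^2\geq\min\{k,1+\Lambda-\ln2\}$. For $p\in\PP$, Jensen's inequality gives
$$\sum_lp_l^\downarrow\ln\frac{\sqrt{N/l}}{Np_l^\downarrow}\leq\ln\Big(\frac1N\sum_l\sqrt{N/l}\Big)\leq\ln2,$$
whence $w_k^2\leq\min\{k,3+2\Lambda\}$. So $\kappa(R)$ is of order $\min\{R\sqrt{1+\Lambda},R^2\}$ for $R\geq1$, and Theorems~\ref{thm_upper} and~\ref{thm_lower} apply. \qed
\end{proof}
The corollary covers the expectation ($\Lambda=0$), the conditional value-at-risk at level $\alpha$ ($\Lambda=\ln(1/\alpha)$), relative entropy balls of radius $\Lambda$, and the worst scenario ($\Lambda=\ln N$). In the last case, once $\ln N\geq(G/\epsilon)^2$, the number of rounds is of order $G^2\rho\Delta\epsilon^{-4}$. This is the order found in \cite{LP} for subgradient oracles, although here every scenario subproblem is solved exactly.

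\subsection{Decisions common to all scenarios}
Suppose that $x_1=\cdots=x_N$ on $K$, as in the first DRO model and the max dispersion problem of \cite{LPV}. Then all scenarios in Algorithm~\ref{alg1} have the same anchors and the same $q_i$, so $q_i<2$ by \eqref{tails}. The proofs of Theorems~\ref{thm_inner} and~\ref{thm_upper} now go through with $w_k$ replaced by $1$, and \eqref{main} holds with $w=1$ for every $\PP$. This agrees with the convex result of \cite{LZ}. The additional rounds in Corollary~\ref{cor} thus arise only when ambiguity is combined with scenario-dependent decisions.

\section{Conclusions}
For the weakly convex DRO problem \eqref{prob}, lazy variable smoothing needs $\mathcal{O}(\epsilon^{-3})$ proximal steps per scenario on average, whatever the ambiguity set is. Under the hypotheses of Theorem~\ref{thm_lower}, its numbers of queries and rounds are both optimal, and the effect of ambiguity is measured by the quantity in \eqref{def_w}.

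We have not determined the optimal number of rounds when $N<(G/\epsilon)^3$ or $\PP$ is not permutation invariant, nor the optimal dependence on $\Delta$ when $\rho\Delta>G^2$. The arithmetic cost of the projections in Algorithm~\ref{alg1} is not analyzed. Criteria with an infeasible auxiliary point may allow a smaller exponent, as game stationarity does for smooth minimax problems \cite{ZXS}.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem_sys}(b)}
\emph{Random construction.} Let $\mathcal M$ be the set of powers of two $m$ with $m\leq L$ and $4^m\leq\sqrt N$. It contains $1$. Independently for each scenario $i$, draw a scale, equal to $m\in\mathcal M$ with probability $2^{-m}$. With the remaining probability, the scenario has no scale and all its $\alpha_{ij}$ are zero. Draw also a uniform parity $\varsigma_i$ and independent uniform bits $\beta_i(u)$, $u\in\mathcal T$.

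For a scenario of scale $m$, divide $[L]$ into $m$ consecutive intervals of length $L/m$. Given $\omega$, find the first $s\in[m]$ with $\beta_i(\omega_{\leq sL/m})=1$. Put $\alpha_{ij}(\omega):=\sqrt{m/L}$ if $j$ lies in interval $s$ and $j\equiv\varsigma_i$. Put $\alpha_{ij}(\omega):=0$ for all other $j$, and for all $j$ if there is no such $s$. Then $\sum_j\alpha_{ij}(\omega)^2\leq1$.

Let $S_m(c)$ be the set of scenarios of scale $m$ with $\beta_i(c_{\leq sL/m})=0$ for all $s\in[m]$. For $\omega\neq c$, let $s$ be the interval containing $j(\omega,c)$, and put
$$S_m(c,\omega):=\{i\in S_m(c):\varsigma_i\equiv j(\omega,c),\ \beta_i(\omega_{\leq sL/m})=1\}.$$
The words $\omega$ and $c$ agree on the earlier intervals. Hence
\begin{equation}\label{seen}
\alpha_{i,j(\omega,c)}(\omega)=\sqrt{m/L}\quad\text{for all }i\in S_m(c,\omega).
\end{equation}
Since $\omega_{\leq sL/m}$ is not a prefix of $c$, the sizes of $S_m(c)$ and $S_m(c,\omega)$ are binomial with means $N4^{-m}$ and $N4^{-m}/4$. Both means are at least $\sqrt N/4$. By Chernoff's bounds, a binomial variable of mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and falls below $\mu/2$ with probability at most $e^{-\mu/8}$. So each of the inequalities
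\begin{equation}\label{sizes}
|S_m(c)|\leq2N4^{-m},\qquad|S_m(c,\omega)|\geq N4^{-m}/8
\end{equation}
fails with probability at most $e^{-\sqrt N/32}<M^{-3L}$. There are at most $LM^{2L}\leq M^{3L}$ of them. We fix an outcome in which all of them hold.

\emph{Verification of \eqref{strength}.} Fix $c$ and $\pi$, put $\delta:=\delta_c(\pi)$, and let $v\in\R_+^N$ be the vector inside $\bar\sigma$ in \eqref{strength}. By \eqref{seen} and \eqref{sizes},
$$\sum_{i\in S_m(c)}v_i\geq\frac{N4^{-m}}8\sqrt{\frac mL}\,\delta\quad\text{for all }m\in\mathcal M.$$
Given $l\in[N]$, let $m$ be the largest element of $\mathcal M$ with $4^m\leq4N/l$. Then
\begin{equation}\label{top}
\sum_{i=1}^lv_i^\downarrow\geq\min\Big\{1,\frac l{|S_m(c)|}\Big\}\sum_{i\in S_m(c)}v_i\geq\frac l{32}\sqrt{\frac mL}\,\delta.
\end{equation}
By maximality, $m=L$, or $4^{2m}>\sqrt N$, or $4^{2m}>4N/l$. In each case, $\min\{L,2+\ln(N/l)\}\leq8m$. The Cauchy--Schwarz inequality and $l!\geq(l/e)^l$ give
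$$\sum_{i=1}^l\zeta_{L,i}\leq l\sqrt{\min\{L,2+\ln(N/l)\}}\leq l\sqrt{8m}.$$
As $32\sqrt8<100$, \eqref{top} shows that every partial sum of $v^\downarrow$ is at least $\delta/(100\sqrt L)$ times the corresponding partial sum of $(\zeta_{L,i})_i$. For $p\in\PP$, permutation invariance and summation by parts now yield
$$\sigma(v)\geq\sum_lp_l^\downarrow v_l^\downarrow\geq\frac\delta{100\sqrt L}\sum_lp_l^\downarrow\zeta_{L,l}.$$
Maximizing over $p$ gives \eqref{strength} with $w=w_L$. \qed

\end{document}
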